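# Plateaus Without Drift: Small-Step Gradient Descent on the First Layer of a Shallow ReLU Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limiting training error of an underparameterized ReLU network has been described through the nullspace of the Neural Tangent Kernel (NTK). This description rests on assumptions that can fail when gradient descent keeps crossing activation boundaries, and we ask what happens then. We consider one hidden layer, the square loss, fixed output weights, and step sizes at most $\eta\le\eta_0$, where $\eta_0$ depends only on the inputs. The width, labels and initialization are arbitrary. We prove that the training error never rises by more than a factor $1+C\eta$. The error vector $v_k$ converges linearly, in a bounded number of phases, to within $C\eta\|v_0\|$ of a fixed vector. Both $C$ and the bound on the number of phases are independent of the width. The weights do not drift: they end within $K\eta\|v_0\|$ of a single point, where $K$ may depend on the width. At that point the error lies in the nullspace of a modified NTK. With vanishing, non-summable step sizes, the weights always converge.

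## I. INTRODUCTION

For very wide networks, the NTK matrix [1] barely changes during gradient descent (GD) and remains positive definite, which drives the training error to zero at a linear rate [2]. For narrow networks this matrix is typically singular. Building on [4], the authors of [3] split the error into its components in the range and in the nullspace of the NTK. They bound the limiting error by the norm of the second component at some step $k_0$. Their assumptions are that the gradient tends to zero (C1), that the NTK has constant rank and a spectral gap (C2'), and that the loss is strongly convex near its local minimizers (C3).

With a nonzero residual, however, a minimizer may lie on an activation boundary, as is common in the experiments of [5]. Constant-step GD can then cross the boundary forever. The gradient does not vanish, the loss need not decrease, and the nullspace keeps jumping. In other problems, such oscillations slowly carry the iterates along the set of minimizers [6].

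This raises a question about the objects of [3]. *If the nullspace never stabilizes, is there still a plateau, which nullspace determines it, and can the jumps accumulate and move the weights?* The last part also concerns the generalization bound of [3], which is expressed through the distance from initialization.

### Contribution

We keep the network of [3] and drop C1, C2' and C3. For step sizes at most $\eta$, below a threshold depending only on the inputs, we prove the following.

1) The training error is nonincreasing up to a factor $1+C\eta$, over arbitrarily long times. The error vector converges linearly, in a bounded number of phases, up to $C\eta\|v_0\|$. The constants depend only on the inputs, and the rate is $c/m$ at width $m$ (Theorem 1).
2) The weights stay within $(C\sqrt m+K\eta)\|v_0\|$ of their initialization and end within $K\eta\|v_0\|$ of one point, where $K$ depends on the inputs and on $m$. The plateau is given by the nullspace of a *face NTK* at that point (Theorem 2).
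3) For any vanishing, non-summable step sizes, the weights converge to a stationary point (Corollary 1).

Examples 1–3 show that the orders $\eta$, $\sqrt m$ and $1/m$ are optimal, and that the last phase can start arbitrarily late.

### Comparison with related work

Analyses of GD on ReLU networks usually keep the NTK almost constant [2], or show that the activation pattern becomes fixed, as [7] does for one neuron on high-dimensional data. We need neither property.

The closest results concern subgradient methods for tame functions. For bounded sequences with square-summable steps, all limit points are critical [8]. With small constant steps and a coercive objective, the iterates eventually stay near a connected component of the critical set [9]; see [10] for inexact methods under boundedness or coercivity. Lai and Song [11] bound the diameter of subgradient sequences by projecting them onto strata, and deduce that bounded sequences converge for steps of order $1/k$.

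Those results cover far more functions than ours. Our loss is not coercive, though, and for it we obtain more: boundedness is proved, the iterates settle near one point with the optimal accuracy $O(\eta)$, and vanishing steps may decay arbitrarily slowly. We know of no earlier all-time descent estimate for this model that is uniform in the width, labels and initialization.

Generic piecewise contractions are asymptotically periodic [12], but our data are arbitrary and the affine pieces of GD need not be strict contractions. Boundedness at a fixed width is in the spirit of Meshulam's theorem on products of affine projections [13], which does not describe the limit.

The convex set in Lemma 1 adapts an existing idea. Its defining property is a form of the Dupuis–Ishii condition for the Skorokhod problem [14]. Constructions with graded radii also appear in the work of Graf [15] and Yafaev [16] on many-body scattering. We use such a set twice, in weight space and in error space, to build an exact Lyapunov function for GD.

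## II. PRELIMINARIES

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm, which is the Frobenius norm on weight matrices, and $\|\cdot\|_{\rm op}$ for the operator norm. The orthogonal projector onto a subspace $V$ is $\Pi_V$.

The inputs $x_1,\dots,x_n\in\mathbb R^d$ are arbitrary nonzero vectors, and they form the rows of $X$. Positive constants $c,C$ depend only on $X$. Constants $K$ depend only on $X$ and the width $m$. Their values may change from line to line.

### B. Network and Gradient Descent

Fix signs $a_r\in\{-1,1\}$ and labels $y\in\mathbb R^n$. For $W=(w_1,\dots,w_m)\in\mathbb R^{d\times m}$, the error vector is

$$v(W)=\frac1{\sqrt m}\sum_{r=1}^m a_r\,(Xw_r)_+-y ,$$

and the loss is $\frac12\|v(W)\|^2$. Biases are included by appending a constant coordinate to the inputs.

A Jacobian is *admissible* at $W$ if it has the form

$$JU=\frac1{\sqrt m}\sum_r a_rD_rXu_r ,\qquad U=(u_1,\dots,u_m).$$

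Here $D_r$ is diagonal. Its $i$-th entry, called a gate, is $1$ if $x_i^\top w_r>0$, is $0$ if $x_i^\top w_r<0$, and is any number in $[0,1]$ otherwise. We have $v(W)=JW-y$ and $\|J\|_{\rm op}\le\|X\|_{\rm op}$. The map $v$ is $\|X\|_{\rm op}$-Lipschitz, and the NTK is $H=JJ^\top$.

GD is the iteration

$$W_{k+1}=W_k-\eta_kJ_k^\top v_k,\qquad v_k=v(W_k),\tag{1}$$

where $J_k$ is any admissible Jacobian at $W_k$. Throughout, $\eta_k>0$ and $t_k:=\sum_{j<k}\eta_j\to\infty$.

### C. The Face NTK

Let $P[W]$ be the projector onto

$$\{U:\ x_i^\top u_r=0\ \text{ whenever }\ x_i^\top w_r=0\}.$$

The map $\bar J[W]=JP[W]$ does not depend on the admissible $J$. We call $\bar H[W]=\bar J[W]\bar J[W]^\top$ the *face NTK*. It equals $H$ away from activation boundaries, and its nullspace always contains that of $H$.

We call $W$ a *rest point* if $v(W)\in\ker\bar H[W]$. Since $v(W)+y=\bar J[W]W$ lies in the range of $\bar H[W]$, a rest point satisfies

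$$v(W)=-\Pi_{\ker\bar H[W]}\,y.\tag{2}$$

We call $W$ *stationary* if the compact convex set

$$\partial(W)=\{J^\top v(W):J\text{ admissible at }W\}$$

contains $0$. Every stationary point is a rest point.

*Problem 1:* Describe the long-time behavior of $v_k$ and $W_k$ in (1), with no assumption on the trajectory or on the NTK.

### D. A Shrinkage Map Adapted to Hyperplanes

**Lemma 1:** Let $\mathcal N=-\mathcal N$ be a finite set of unit vectors in $\mathbb R^q$. There is a polytope $Z$, with $0$ in its interior, that has the following property. If $\theta$ belongs to the normal cone of $Z$ at $\zeta\in Z$ and $\nu\in\mathcal N$, then

$$\nu^\top\theta>0\ \Longrightarrow\ \nu^\top\zeta\ge1.\tag{3}$$

*Proof:* Let $\mathcal E$ consist of $\mathbb R^q$ and all intersections of hyperplanes $\nu^\perp$. Let $\kappa\in(0,1]$ be a lower bound on the nonzero numbers $\|\Pi_E\nu\|$, for $E\in\mathcal E$ and $\nu\in\mathcal N$. Put $\lambda=\kappa/16$ and $\beta_j=(\sum_{l=1}^j\lambda^{2l})^{1/2}$.

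For each $E\in\mathcal E$ of dimension $j\ge1$, choose a finite set of unit vectors $\theta\in E$ and impose the inequalities $\theta^\top\zeta\le\beta_j$. If these sets are dense enough, the resulting polytope $Z_0$ satisfies

$$\|\Pi_E\zeta\|^2\le\beta_{\dim E}^2+\lambda^{2q+2}\qquad(\zeta\in Z_0,\ E\in\mathcal E).$$

Suppose that the inequality given by $\theta\in E$ is active at $\zeta$, and let $j=\dim E$. Then

$$\|\zeta-\beta_j\theta\|^2=\|\zeta\|^2-\beta_j^2\le4\lambda^{2j+2}.$$

Let $\nu^\top\theta>0$. The space $E'=E\cap\nu^\perp$ has dimension $j-1$. With $\omega=\Pi_E\nu/\|\Pi_E\nu\|$,

$$(\omega^\top\zeta)^2=\|\Pi_E\zeta\|^2-\|\Pi_{E'}\zeta\|^2\ge\lambda^{2j}-\lambda^{2q+2}\ge\lambda^{2j}/4.$$

Since $\omega^\top\theta>0$, the last two displays give $\beta_j\,\omega^\top\theta\ge\frac12\lambda^j-2\lambda^{j+1}\ge\frac38\lambda^j$. Hence

$$\nu^\top\zeta\ge\beta_j\,\nu^\top\theta-2\lambda^{j+1}\ge\tfrac38\kappa\lambda^j-\tfrac18\kappa\lambda^j\ge\tfrac14\kappa\lambda^q .$$

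Every vector of the normal cone is a nonnegative combination of active normals. Therefore $Z=4\kappa^{-1}\lambda^{-q}Z_0$ satisfies (3). ∎

For $s>0$, define the *shrinkage map*

$$S_s(w)=w-\operatorname{proj}_{sZ}(w).$$

When $Z$ is a cube, this is soft thresholding. Let $F=F(w)$ be the face of $Z$ whose relative interior contains $\operatorname{proj}_{sZ}(w)/s$. Let $N_F$ be its normal cone, and let $P_F$ be the projector onto the span of $N_F$. Put $\varrho=\max_{\zeta\in Z}\|\zeta\|$.

**Lemma 2:** With $F=F(w)$, the following hold.

(a) $S_s(w)\in N_F$ and $\|S_s(w)-w\|\le\varrho s$.

(b) If $\nu\in\mathcal N$ has positive inner product with some vector of $N_F$, then $\nu^\top\theta\ge0$ for all $\theta\in N_F$, and $\nu^\top w\ge\nu^\top S_s(w)+s\ge s$.

(c) Along a locally Lipschitz curve, $\frac{d}{dt}S_s(w(t))=P_{F(w(t))}\dot w(t)$ for almost every $t$.

*Proof:* Part (a) follows from the characterization of the projection. For (b), write $w=S_s(w)+s\zeta$. By (3), $\nu^\top\zeta\ge1$, so (3) applied to $-\nu$ excludes $\nu^\top\theta<0$. For (c), fix a face $F$ and a point $\zeta_F\in F$. At the times when $F(w(t))=F$, we have $S_s(w(t))=P_F(w(t)-s\zeta_F)$. Two locally Lipschitz functions that agree on a set have the same derivative almost everywhere on that set. ∎

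## III. TRAINING ERROR

**Theorem 1:** There exist $\eta_0,c,C>0$ and a finite family $\mathcal V$ of subspaces of $\mathbb R^n$, all depending only on $X$, such that the following holds. Let $m,a,y,W_0$ be arbitrary, and suppose that $\eta_k\le\eta\le\eta_0$ for all $k$.

(i) For all $l\ge k$, we have $\|v_l\|\le(1+C\eta)\|v_k\|$.

(ii) There are indices $0=k_1<\dots<k_M<k_{M+1}=\infty$, with $M\le|\mathcal V|$, and vectors $u_1,\dots,u_M$ such that

$$\|v_k-u_j\|\le C\|v_0\|\left(e^{-c(t_k-t_{k_j})/m}+\eta\right)\qquad(k_j\le k<k_{j+1}).\tag{4}$$

The last vector is $u_M=-\Pi_{V^\perp}y$ for some $V\in\mathcal V$.

*Proof:* We may assume $v_0\ne0$. Let $W(t)$ be the piecewise linear curve with $W(t_k)=W_k$.

*Step 1: shrinking the weights.* Apply Lemma 1 in $\mathbb R^d$ to the vectors $\pm x_i/\|x_i\|$. For a face $F$ of the resulting polytope, define $A_F\in\mathbb R^{n\times d}$ as follows. Its $i$-th row is $(P_Fx_i)^\top$ if $x_i$ has positive inner product with some vector of $N_F$, and is zero otherwise. By Lemma 2(b),

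$$(X\theta)_+=A_F\theta\qquad(\theta\in N_F).\tag{5}$$

Set

$$\delta=3\eta\|X\|_{\rm op}\|v_0\|/\sqrt m,\qquad \tilde w_r(t)=S_\delta(w_r(t)),\qquad\tilde v(t)=v(\tilde W(t)).$$

Let $F_r=F(w_r(t))$ be the corresponding faces, and define

$$\tilde J(t)U=\frac1{\sqrt m}\sum_r a_rA_{F_r}u_r .$$

Then $\tilde v=\tilde J\tilde W-y$ by (5), and $\|\tilde J\|_{\rm op}\le\|X\|_{\rm op}$.

Suppose that $\|v_k\|\le2\|v_0\|$, and let $t\in[t_k,t_{k+1}]$. Each neuron is then at distance less than $\delta$ from its position at step $k$. Lemma 2(a) gives

$$\|\tilde W(t)-W_k\|\le\varepsilon,\qquad\|\tilde v(t)-v_k\|\le\varepsilon,\qquad\varepsilon:=C_1\eta\|v_0\|,\tag{6}$$

where $C_1=3(\varrho+1)\|X\|_{\rm op}\max(1,\|X\|_{\rm op})$. At $t=t_k$, (6) holds without the assumption on $v_k$.

If $P_{F_r}x_i\ne0$, Lemma 2(b) places $w_r(t)$ at distance at least $\delta$ from $x_i^\perp$, on the same side as $N_{F_r}$. The gate used at step $k$ is therefore determined by $F_r$. If $P_{F_r}x_i=0$, this gate disappears after projection. Thus $D_{r,k}XP_{F_r}=A_{F_r}$, where $D_{r,k}$ is the gate matrix of neuron $r$ at step $k$. Lemma 2(c), and the same differentiation argument applied to (5), give for almost every $t\in[t_k,t_{k+1}]$

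$$\dot{\tilde W}=-\tilde J^\top v_k,\qquad \dot{\tilde v}=-\tilde J\tilde J^\top v_k=-\frac1m\sum_h(h^\top v_k)\,h.\tag{7}$$

The sum runs over the columns $h$ of $A_{F_1},\dots,A_{F_m}$, with multiplicity. These columns belong to a finite set that depends only on $X$.

*Step 2: shrinking the error.* Apply Lemma 1 in $\mathbb R^n$ to the normalized nonzero columns of all the $A_F$, and their negatives. Denote the polytope, its radius and its shrinkage map by $Z'$, $\varrho'$ and $S'$. Define

$$\hat v=S'_\varepsilon(\tilde v),\qquad \Lambda=\tfrac12\|\hat v\|^2=\tfrac12\operatorname{dist}(\tilde v,\varepsilon Z')^2,\qquad g=\|\tilde J^\top\hat v\|.$$

As a function of $\tilde v$, $\Lambda$ is convex with gradient $\hat v$.

If $h^\top\hat v>0$, Lemma 2(b) gives $h^\top\tilde v\ge h^\top\hat v+\varepsilon\|h\|$. By (6), it follows that $h^\top v_k\ge h^\top\hat v$. The case $h^\top\hat v<0$ is symmetric. Consequently

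$$-\dot\Lambda=\frac1m\sum_h|h^\top\hat v|\,|h^\top v_k|\ \ge\ \frac1m\sum_h(h^\top\hat v)^2=g^2.\tag{8}$$

Suppose that $\|v_j\|\le2\|v_0\|$ for all $j\le k$. Then $\Lambda$ is nonincreasing on $[0,t_{k+1}]$. Since $\|\hat v(0)\|\le\|v_0\|+\varepsilon$, we obtain

$$\|v_{k+1}\|\le\|\hat v(t_{k+1})\|+(\varrho'+1)\varepsilon\le\|v_0\|+(\varrho'+2)\varepsilon .$$

Choose $\eta_0=1/((\varrho'+2)C_1)$. By induction, $\|v_k\|\le2\|v_0\|$ for all $k$, so (6)–(8) hold for all time. The last display proves (i) from step $0$. Restarting the argument at any other step proves (i) in general.

*Step 3: the error moves only if $\Lambda$ decreases.* We claim that for $t\le t'$,

$$\|\tilde v(t')-\tilde v(t)\|\le C\left(\sqrt{\Lambda(t)-\Lambda(t')}+\varepsilon\right).\tag{9}$$

Put $s=2\varrho'\varepsilon+\sqrt{\Lambda(t)-\Lambda(t')}$ and $\check v=S'_s(\tilde v)$. By Lemma 2(c), the derivative of $\check v$ is an orthogonal projection of the sum in (7). By Lemma 2(b), a column $h$ survives this projection only if $|h^\top\tilde v|\ge s\|h\|$. Such a column satisfies $|h^\top\hat v|\ge s\|h\|/2$. The equality in (8) therefore gives

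$$\|\dot{\check v}\|\le-2\dot\Lambda/s .$$

Integration yields $\|\check v(t')-\check v(t)\|\le2s$. Since $\|\check v-\tilde v\|\le\varrho's$, this proves (9).

*Step 4: a gradient inequality.* Let $\mathcal V$ be the family of all sums of ranges of matrices $A_F$. The range $V(t)$ of $\tilde J(t)$ belongs to $\mathcal V$, and $\tilde v(t)\in V(t)-y$.

The matrix $m\tilde J\tilde J^\top$ dominates the sum of $A_FA_F^\top$ over the distinct faces among $F_1,\dots,F_m$. This sum has range $V(t)$, and only finitely many such sums exist. Hence

$$g^2\ge\frac cm\|\Pi_{V(t)}\hat v\|^2.\tag{10}$$

For $V\in\mathcal V$, let $\ell_V$ be the minimum of $\Lambda(u)=\frac12\operatorname{dist}(u,\varepsilon Z')^2$ over $u\in V-y$, attained at $u^*$. Write $\hat u=S'_\varepsilon(u)$. We show that

$$\Lambda(u)-\ell_V\le C\|\Pi_V\hat u\|^2\qquad(u\in V-y).\tag{11}$$

The vector $\hat u^*$ is orthogonal to $V$ and normal to $\varepsilon Z'$ at $u^*-\hat u^*$. It follows that $(\hat u^*)^\top(\hat u-\hat u^*)\ge0$, so

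$$\Lambda(u)-\ell_V\ge\tfrac12\|\hat u-\hat u^*\|^2 .$$

The polyhedron $\{u'\in V-y:\ u'-\hat u^*\in\varepsilon Z'\}$ contains $u^*$ and consists of minimizers. Since $u-\hat u\in\varepsilon Z'$, the point $u$ violates its inequalities by at most $C\|\hat u-\hat u^*\|$.

We now use Hoffman's bound [17]: the distance to a nonempty polyhedron $\{Bz\le\beta\}$ is at most $C_B\|(Bz-\beta)_+\|$, with $C_B$ independent of $\beta$. It provides a minimizer $u'$ with $\|u-u'\|\le C\sqrt{\Lambda(u)-\ell_V}$. By convexity,

$$\Lambda(u)-\ell_V\le\hat u^\top(u-u')\le C\|\Pi_V\hat u\|\sqrt{\Lambda(u)-\ell_V},$$

which proves (11).

*Step 5: phases.* Let $\ell(t)$ be the largest $\ell_V$ not exceeding $\Lambda(t)$, and put $\Delta=\Lambda-\ell$. The function $\ell(t)$ is nonincreasing and takes at most $|\mathcal V|$ values. We call its intervals of constancy *phases*.

Since $\ell_{V(t)}\le\ell(t)$, inequalities (8), (10) and (11) give, within a phase with left endpoint $\tau$,

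$$-\dot\Delta\ge g^2\ge\frac cm\Delta,\qquad \Delta(t)\le2\|v_0\|^2e^{-c(t-\tau)/m}.\tag{12}$$

For a bounded phase, let $u_j$ be the value of $\tilde v$ at its right endpoint. Then (6), (9) and (12) give (4), where $k_j$ is the first index with $t_{k_j}$ in the phase. Phases containing no $t_k$ are discarded.

For the unbounded phase, (8) gives $\int_0^\infty g^2\,dt<\infty$. Choose times tending to infinity along which $g\to0$ and $V(t)$ equals a fixed $V$. Along these times, (10) gives

$$\|\tilde v+\Pi_{V^\perp}y\|=\|\Pi_V\tilde v\|\le\varrho'\varepsilon+o(1).$$

Taking $t'$ along this sequence in (9) proves (4) with $u_M=-\Pi_{V^\perp}y$. ∎

*Remark 1:* Consider a constant step $\eta$ and a tolerance $\alpha\in[2C\eta,1]$, with $C\ge1$. By (4), the total number of steps at which $\|v_k-u_j\|>\alpha\|v_0\|$ is at most

$$|\mathcal V|\left(1+\frac{m}{c\eta}\log\frac{2C}{\alpha}\right).$$

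For the random initialization of [3], $\mathbb E\|v_0\|^2=\|y\|^2+\frac12\sum_i\|x_i\|^2$, so the factor $\|v_0\|$ does not grow with the width either.

*Example 1 (the NTK predicts the wrong plateau):* Take $d=1$, inputs $1$ and $-1$, labels $y=(-1,-1)$, and $a_r=1$. Start all neurons at $z/\sqrt m$. With a constant step $\eta<1$, and for $z\neq0$, GD becomes

$$z\mapsto z-\eta\operatorname{sign}(z)(1+|z|).$$

This map has the two-cycle $z=\pm\eta/(2-\eta)$. Along the cycle, the NTK alternates between $\operatorname{diag}(1,0)$ and $\operatorname{diag}(0,1)$, so its spectrum is constant. For $m=1$ the loss is also strongly convex.

The nullspace component of $v_k$ has norm $1$ at every step, whereas $\|v_k\|>\sqrt2$. The bound of [3] therefore fails without C1. The face NTK at $W=0$ vanishes, and (2) gives the correct value $\sqrt2$.

Both $v_k$ and $W_k$ oscillate with amplitude of order $\eta$ at every width. Also, starting from $z\to0^+$ gives $\|v_1\|^2/\|v_0\|^2\to1+\eta+\eta^2/2$. The order $\eta$ is thus optimal in both parts of Theorem 1.

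*Example 2 (an arbitrarily long false plateau):* Take $m=a_1=1$, $x_1=(1,0)$, $x_2=(1,1)$, $y=(1,1)$, and a constant step $\eta\le1/3$. Start at $(1/2,\gamma-1)$, where $\gamma>0$ is small and is not of the form $\frac12(1-\eta)^k$.

As long as $\frac12(1-\eta)^k>\gamma$, the second input is inactive and

$$v_k=\left(-\tfrac12(1-\eta)^k,\,-1\right).$$

During this time the NTK is constant and its nullspace predicts the plateau $1$. When the second input becomes active, the error is $(0,-1)+O(\gamma)$. One step later it is $(\eta,2\eta-1)+O(\gamma)$, which has norm less than $1$ for small $\gamma$. Both inputs then remain active, and $v_k\to0$.

The delay is about $\eta^{-1}\log(1/\gamma)$ steps. Hence $k_M$ cannot be bounded in terms of $X$, $y$, $\eta$ and an upper bound on $\|W_0\|$. A restart rule based on the nullspace, as suggested in [3], may discard a run that would reach zero error.

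## IV. MOTION OF THE WEIGHTS

Theorem 1 does not by itself control the weights, because many weight matrices give the same predictions. The next lemma excludes motion along such sets.

For a pair $\alpha=(i,r)$, write $\nu_\alpha(W)=x_i^\top w_r/\|x_i\|$. For a set $\mathcal A$ of pairs, let $P_{\mathcal A}$ be the projector onto the common kernel of the $\nu_\alpha$ with $\alpha\in\mathcal A$. We use two elementary facts.

- We have $\|(I-P_{\mathcal A})W\|\le K\max_{\alpha\in\mathcal A}|\nu_\alpha(W)|$.
- If each $\nu_\alpha$ with $\alpha\notin\mathcal A$ keeps a strict sign on a set of points, then $G=JP_{\mathcal A}$ is the same for all admissible Jacobians at those points. Only finitely many such maps $G$ exist, so their nonzero singular values are at least $1/K$.

**Lemma 3:** Consider a finite stretch of consecutive iterates of (1). Suppose that every step has length at most $\rho$, and that the error vectors form a set of diameter at most $\rho$. Then the iterates form a set of diameter at most $K\rho$.

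*Proof:* Let $\mathcal A$ be the set of pairs that do not keep one strict sign on the stretch. We prove the bound with a constant $K_e$ whenever $|\mathcal A|\le e$, by induction on $e\le mn$.

Put $P=P_{\mathcal A}$ and $G=J_kP$. Let $\chi$ be the largest value of $|\nu_\alpha(W_k)|$ over the stretch and over $\alpha\in\mathcal A$, with $\chi=0$ if $\mathcal A$ is empty. For any two indices $k,l$ of the stretch, (1) shows that $P(W_l-W_k)$ lies in the range of $G^\top$. Moreover,

$$v_k=GW_k+J_k(I-P)W_k-y ,$$

so $\|G(W_l-W_k)\|\le\rho+K\chi$. The two facts above give

$$\|W_l-W_k\|\le K(\rho+\chi).\tag{13}$$

This settles the case $e=0$.

Now take $\alpha\in\mathcal A$ and an index $k$ with $\nu_\alpha(W_k)\ne0$. Consider the maximal sub-stretch around $k$ on which $\nu_\alpha$ keeps this strict sign. It is not the whole stretch, so $|\nu_\alpha|\le\rho$ at one of its endpoints. At most $e-1$ pairs fail to keep a strict sign on it. By induction,

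$$|\nu_\alpha(W_k)|\le(1+K_{e-1})\rho .$$

Substituting this bound on $\chi$ into (13) completes the proof. ∎

**Theorem 2:** Under the hypotheses of Theorem 1, and with the same indices $k_j$, there are weight matrices $W^{(1)},\dots,W^{(M)}$ such that

$$\|W_k-W^{(j)}\|\le\|v_0\|\left(C\sqrt m\,e^{-c(t_k-t_{k_j})/m}+K\eta\right)\qquad(k_j\le k<k_{j+1}).\tag{14}$$

For every $k$,

$$\|W_k-W_0\|\le(C\sqrt m+K\eta)\|v_0\|.\tag{15}$$

The last matrix $W_\infty=W^{(M)}$ is a rest point, and

$$\limsup_{k\to\infty}\left\|v_k+\Pi_{\ker\bar H[W_\infty]}\,y\right\|\le K\eta\|v_0\|.\tag{16}$$

Finally, there is $\gamma=\gamma(X,y,m)>0$ such that $W_\infty$ is stationary whenever $\eta\|v_0\|\le\gamma$.

*Proof:* We keep the notation of the proof of Theorem 1.

*Step 1: motion within a phase.* Let $\tau^\circ$ be the infimum of the times in the phase at which $\Delta\le m\varepsilon^2$, or its right endpoint if there is no such time. This number is finite by (12).

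Before $\tau^\circ$, we have $g\ge c\varepsilon$. Equations (6), (7) and (12) then give

$$\|\dot{\tilde W}\|\le g+C\varepsilon\le Cg\le C\sqrt m\,\frac{-\dot\Delta}{\sqrt\Delta}.$$

Thus $\|\tilde W(t)-\tilde W(\tau^\circ)\|\le C\sqrt{m\Delta(t)}$ for $t\le\tau^\circ$ in the phase.

During the rest of the phase, $\Lambda$ decreases by at most $m\varepsilon^2$. By (6) and (9), the corresponding error vectors have diameter at most $C\sqrt m\,\varepsilon$. Each GD step has length at most $\varepsilon$. Lemma 3 and (6) show that $\tilde W$ stays within $K\varepsilon$ of $\tilde W(\tau^\circ)$ until the phase ends.

This proves (14) with $W^{(j)}=\tilde W(\tau^\circ)$. Adding the displacements over all phases, of which there are at most $|\mathcal V|$, proves (15). It remains to move the last point by at most $K\varepsilon$ so that it becomes a rest point.

*Step 2: the rest point.* There are $W'$, $k'$ and $0<\rho\le K\varepsilon$ such that $\|W_k-W'\|\le\rho$ for all $k\ge k'$. Fix $\Gamma\ge2$, to be chosen below.

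At least one of the intervals $(\Gamma^j\rho,\Gamma^{j+1}\rho]$, for $0\le j\le mn$, contains none of the numbers $|\nu_\alpha(W')|$. Let $\rho'$ be its left endpoint, and put

$$\mathcal A=\{\alpha:|\nu_\alpha(W')|\le\rho'\},\qquad P=P_{\mathcal A}.$$

All other pairs keep their strict signs for $k\ge k'$. Hence $G=J_kP$ is constant on this tail, and

$$P(W_l-W_{k'})=-G^\top\sum_{k=k'}^{l-1}\eta_kv_k .$$

The left side is bounded. Dividing by $t_l-t_{k'}$ and letting $l\to\infty$ gives $\|G^\top v(W')\|\le C\rho$. Since $\|(I-P)W'\|\le K\rho'$, it follows that $\|G^\top(GW'-y)\|\le K\rho'$.

With $G^+$ denoting the pseudoinverse, define

$$W_\infty=PW'-G^+(GW'-y).$$

Then $\|W_\infty-W'\|\le K'\rho'$, where $K'$ depends only on $X$ and $m$, and in particular not on $\Gamma$. Choose $\Gamma=K'+2$.

Now $\nu_\alpha(W_\infty)$ vanishes for $\alpha\in\mathcal A$, and has the same strict sign as $\nu_\alpha(W')$ otherwise. Therefore $\bar J[W_\infty]=G$, and

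$$G^\top v(W_\infty)=G^\top(GW_\infty-y)=0 .$$

So $W_\infty$ is a rest point within $K\varepsilon$ of $W'$. We take it as $W^{(M)}$, and (16) follows from (2) and (14).

*Step 3: stationarity.* Every $J_k$ with $k\ge k'$ is admissible at $W_\infty$. Averaging (1) over the tail, and using the convexity of $\partial(W_\infty)$, gives

$$\operatorname{dist}(0,\partial(W_\infty))\le K\varepsilon .$$

By (2), the set $\partial(W)$ at a rest point is determined by $X$, $y$, $a$ and the signs of the $\nu_\alpha(W)$. For given $X,y,m$, only finitely many such compact sets occur. Those that miss $0$ are at a positive distance from it, which gives $\gamma$. ∎

**Corollary 1:** Let $\eta_k\to0$ and $\sum_k\eta_k=\infty$. For arbitrary $X,y,m,a,W_0$, the sequence $W_k$ converges to a stationary point $W_\infty$, and

$$\|v_k\|\to\|\Pi_{\ker\bar H[W_\infty]}\,y\| .$$

*Proof:* Put $\bar\eta_j=\sup_{k\ge j}\eta_k$. For large $j$ we have $\bar\eta_j\le\eta_0$, so $v_k$ is bounded by Theorem 1(i). Apply Theorem 2 from step $j$. For large $j$, it gives a stationary point $W^{[j]}$ with

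$$\limsup_{k\to\infty}\|W_k-W^{[j]}\|\le K\bar\eta_j\|v_j\| .$$

The right side tends to $0$ as $j\to\infty$. Thus $W_k$ is Cauchy, and its limit is a limit of stationary points. The set of stationary points is closed, because the admissible Jacobians at $W$ form a compact set containing those at all nearby points. Equation (2) gives the limiting error. ∎

*Remark 2:* The generalization bound of [3] applies to networks whose neurons lie within distance $R$, and whose weight matrix lies within distance $B$, of their initial values. By (15), the whole infinite trajectory lies in this class for $R=B=(C\sqrt m+K\eta)\|v_0\|$. These radii depend on the sample, so (15) alone is not a generalization bound.

*Example 3 (dependence on the width):* Take $n=d=1$, $x_1=y_1=1$ and $a_r=1$. Start the first neuron at a small positive value and all the others at negative values. With a constant step $\eta<1$,

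$$v_{k+1}=(1-\eta/m)\,v_k ,$$

and the first neuron converges to $\sqrt m$. Hence the rate $c/m$ in (4) and the factor $\sqrt m$ in (15) cannot be improved in general.

## V. CONCLUSION

For small-step GD on the first layer of a shallow ReLU network, linear convergence to a plateau survives the removal of C1, C2' and C3, with three changes:

- The accuracy is of order $\eta$.
- Convergence may proceed through a bounded number of phases.
- The plateau comes from the face NTK, whose nullspace can be larger than that of the NTK.

The activation pattern may switch forever, but the switching cannot accumulate into a drift of the weights.

### Limitations and Future Work

The constants come from finite minima over subspaces and may be extremely unfavorable. In particular, $\eta_0$ may be far below the usual stability threshold $2/\|X\|_{\rm op}^2$. The proof of Lemma 3 gives a constant $K$ that grows at least exponentially with the width, and we do not know whether polynomial growth suffices. We do not describe the motion inside the final $O(\eta)$ ball. Finally, the proofs use the piecewise linearity of the predictions in the trained weights, so they do not cover joint training of both layers.
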